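# On Whittle's formula for stationary spherically invariant random processes with arbitrary texture: relative error, MMSE dimension and Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle's formula for the Fisher information matrix (FIM) rate was recently extended by Delmas, Abeida and Fortunati to stationary compound Gaussian processes with summable covariances. Their limit is singular for the usual heavy-tailed models with unknown power, and then does not determine the Cramér–Rao bound (CRB). In this paper, we prove a Whittle formula whose *relative* error tends to zero uniformly over texture distributions, whether known, parameterized or unknown. It can therefore be inverted, and it gives the CRB in the singular case as well. The spectrum may have poles and zeros, under a moment condition whose exponent is sharp. For a known texture $\tau$, we show that the correction coefficient converges if and only if $\log\tau$ has an MMSE dimension $D$, and that its limit is then $-D/(2m)$ in dimension $m$. We also determine all its possible sets of limit points, and find the coefficient for parameterized textures.

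## I. Introduction

A spherically invariant random process (SIRP), or compound Gaussian process, is a Gaussian process whose power is multiplied by a random texture $\tau$ [1]. Student-$t$, $K$-distributed and contaminated Gaussian processes are of this type, and they are standard models of clutter and impulsive noise. For $n$ observations, the FIM is given by a Slepian–Bangs formula, which is available for known [2], parameterized [3] and unknown [4] density generators. This formula involves the inverse of a large block Toeplitz matrix. For Gaussian processes, Whittle [5] replaced it asymptotically by an integral of the spectrum $\mathbf S$.

Delmas, Abeida and Fortunati [6, Result 8] obtained the following extension to $m$-dimensional SIRPs with mean $\boldsymbol\mu$:

$$
\begin{aligned}
\lim_{n\to\infty}\tfrac1n[\mathrm{FIM}_n]_{k,\ell}={}&\mathrm E(\tau^{-1})\,\boldsymbol\mu_k'^T\mathbf S^{-1}(0)\boldsymbol\mu_\ell'+\tfrac12\int\mathrm{Tr}(\mathbf S^{-1}\mathbf S_k'\mathbf S^{-1}\mathbf S_\ell')\\
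&+c\int\mathrm{Tr}(\mathbf S^{-1}\mathbf S_k')\int\mathrm{Tr}(\mathbf S^{-1}\mathbf S_\ell').
\end{aligned}\tag{1}
$$

For a known texture whose atoms have total mass $\beta$, they give $c=-(1-\beta)/(2m)$. For an unknown nondegenerate texture, they give $c=-1/(2m)$. The formula has since been carried over to complex and cyclostationary processes, with the same dependence on $\beta$ [7]. Yang, Li and Yu [8] studied the part of the information that concerns the shape of a scalar, continuous, positive spectrum.

However, four questions remain. First, if the power is unknown and $\tau$ has a density, the matrix (1) is singular, and [6, Remark 6] leaves the CRB to a case-by-case study. Second, the argument for $c$ in [6] concerns finitely many atoms, continuous densities and their mixtures, rather than every texture. Third, no value of $c$ is given there for a parameterized texture. Fourth, poles and zeros of the spectrum are excluded. They are allowed in the Gaussian long-memory literature, e.g. [9], [10], for scalar spectra obeying power-law bounds at the origin.

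The present paper answers these questions in Result 6, which replaces the limit (1) by a two-sided matrix inequality. In that inequality, the texture enters the covariance information through a single scalar. The key estimate compares this scalar, uniformly over all textures, with the Fisher information of $\log\tau$ observed in Gaussian noise of variance $2/(mn)$. This connects (1) with the MMSE (minimum mean-square error) dimension of Wu and Verdú [11]. Their results concern a noise of fixed shape, whereas the noise arising here changes shape with $n$. On the spectral side, we use the block Szegő theorem [12], an inertia argument known from Toeplitz preconditioning [13], and a localization technique from the theory of Christoffel functions [14]. We add to these a tail bound on eigenvalue counts, which yields the sharp moment condition.

Section II sets out the model. Section III gives finite-sample bounds on the coefficients of the Slepian–Bangs formula. Section IV contains the asymptotic analysis and the main result. Section V treats examples, and Section VI concludes. The longer proofs are in the Appendix.

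Throughout, $\mathbf A\le\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite, $\mathbf A^+$ is the pseudo-inverse, and $n_+(\mathbf A)$ is the number of positive eigenvalues of a Hermitian matrix. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. Frequency integrals are over $[-\frac12,\frac12]$, and $|E|$ is the Lebesgue measure of $E$. A prime with index $k$ denotes $\partial/\partial\theta_k$.

## II. Statistical Background

### A. Preliminaries on stationary SIRP

Let $\mathbf x_k=\boldsymbol\mu+\sqrt\tau\,\mathbf n_k\in\mathbb R^m$, where $(\mathbf n_k)$ is a zero-mean stationary Gaussian process with spectral density $\mathbf S$, and $\tau>0$ is independent of it. Both $\boldsymbol\mu$ and $\mathbf S$ depend on $\boldsymbol\theta\in\mathbb R^r$. We observe $\mathbf y_n=(\mathbf x_1^T,\dots,\mathbf x_n^T)^T$, and we put

$$N=mn,\qquad \sigma_n^2=2/N,\qquad X=\log\tau .$$

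Let $\mathbf T_n(\mathbf G)$ be the block Toeplitz matrix whose $(j,k)$ block is $\int\mathbf G(f)e^{i2\pi(k-j)f}df$. Its quadratic form is $\int\mathbf p^H\mathbf G\mathbf p$, where $\mathbf p(f)$ ranges over vector polynomials of degree less than $n$ in $e^{i2\pi f}$. In particular, $\mathbf T_n$ preserves matrix inequalities. With $\boldsymbol\Sigma_n=\mathbf T_n(\mathbf S)$,

$$\mathbf y_n=\mathbb 1_n\otimes\boldsymbol\mu+\sqrt Q\,\boldsymbol\Sigma_n^{1/2}\mathbf z,\qquad Q=\tau\chi_N^2,$$

where $\mathbf z$ is uniform on the unit sphere and $\tau,\chi_N^2,\mathbf z$ are independent.

Put $\lambda=\lambda_{\min}(\mathbf S)$, $\mathbf H_k=\mathbf S^{-1/2}\mathbf S_k'\mathbf S^{-1/2}$ and $h=\max_k\|\mathbf H_k\|_2$. We assume the following at the true parameter.

- **(A1)** $\mathbf S$ is integrable and positive definite almost everywhere. The mean and the Fourier coefficients of $\mathbf S$ are differentiable in $\boldsymbol\theta$. The derivatives of these coefficients are the Fourier coefficients of integrable functions $\mathbf S_k'$.
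- **(A2)** One of the following holds:
  - (a) $h$ is bounded;
  - (b) $1/\lambda\in L^\delta$ and $\int h^{2+2/\delta}\,\mathrm{Tr}\,\mathbf S<\infty$ for some $\delta\in(0,\infty]$;
  - (c) $\log\lambda\in L^2$ and $\int e^{\delta h}\,\mathrm{Tr}\,\mathbf S<\infty$ for some $\delta>0$.
- **(A3)** If some $\boldsymbol\mu_k'\ne\mathbf 0$, then $\mathrm E(\tau^{-1})<\infty$, and $\mathbf S$ is continuous and positive definite at the point $f=0$. Otherwise, all mean-related terms below are omitted.

For convergence rates only, we also use:

- **(A4)** $\mathbf S$ is continuous and positive definite everywhere, and each $\mathbf G\in\{\mathbf S,\mathbf S_1',\dots,\mathbf S_r'\}$ satisfies $\sum_j|j|\,\|\widehat{\mathbf G}(j)\|_2<\infty$.

The spectral assumptions of [6] imply (A1), (A2a) and the spectral part of (A3).

### B. Reminder on the Slepian–Bangs formula

We use the usual separation of scale and shape (see [4], [8]). With $\mathbf A_k=\boldsymbol\Sigma_n^{-1/2}\mathbf T_n(\mathbf S_k')\boldsymbol\Sigma_n^{-1/2}$, define

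$$b_{n,k}=\tfrac1N\mathrm{Tr}\,\mathbf A_k,\qquad[\mathbf V_n]_{k,\ell}=\tfrac1n\mathrm{Tr}[(\mathbf A_k-b_{n,k}\mathbf I)(\mathbf A_\ell-b_{n,\ell}\mathbf I)],$$

$$[\mathbf M_n]_{k,\ell}=\tfrac1n(\mathbb 1_n\otimes\boldsymbol\mu_k')^T\boldsymbol\Sigma_n^{-1}(\mathbb 1_n\otimes\boldsymbol\mu_\ell').$$

Differentiating the Gaussian mixture density gives the score for $\theta_k$:

$$\varphi\sqrt Q\,\mathbf z^T\boldsymbol\Sigma_n^{-1/2}(\mathbb 1_n\otimes\boldsymbol\mu_k')+\tfrac12Q\varphi\,\mathbf z^T(\mathbf A_k-b_{n,k}\mathbf I)\mathbf z+b_{n,k}\,\psi_n .$$

Here $\varphi=\mathrm E(\tau^{-1}|Q)$, as in [6, Lemma 1], and

$$\psi_n=\tfrac12(Q\varphi-N)=\sigma_n^{-1}\mathrm E(\zeta|Q),\qquad\zeta=(\chi_N^2-N)/\sqrt{2N}.$$

The first two terms of the score are orthogonal to each other and to all functions of $Q$. Nuisance scores for the texture are functions of $Q$, so they affect only the third term. Hence

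$$\mathrm{FIM}_n=n\,a_{0,n}\mathbf M_n+n\,a_{1,n}\mathbf V_n+J_n\,\mathbf b_n\mathbf b_n^T,\tag{2}$$

$$a_{0,n}=\frac{\mathrm E(Q\varphi^2)}N,\qquad a_{1,n}=\frac{N^2+4\,\mathrm E\psi_n^2}{2N(N+2)}.$$

We call $J_n$ the *scale information*. It takes three forms.

- For a known texture, $J_n^{\rm Clas}=\mathrm E\psi_n^2$.
- For a parameterized texture, $J_n^{\rm Pa}$ is the squared $L^2$ distance from $\psi_n$ to the span of the nuisance scores.
- For an unknown texture with $\mathrm E\tau=1$ and $\mathrm E\tau^2<\infty$, the semiparametric FIM of [4] and [6, Result 2] is (2) with

$$J_n^{\rm SePa}=\frac{N^2}{\mathrm{Var}\,Q}=\frac1{\mathrm{Var}\,\tau+2\,\mathrm E(\tau^2)/N}.\tag{3}$$

In each case, $\kappa_n=2J_n/N$ lies in $[0,1]$.

### C. Reminder on the MMSE dimension

Let $I(Y)=\int p'^2/p$ if the random variable $Y$ has an absolutely continuous density $p$, and $I(Y)=\infty$ otherwise. The functional $I$ is positive, convex and lower semicontinuous under convergence in law [15, Ch. 4]. It does not increase when an independent variable is added to $Y$.

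For a standard Gaussian $Z$ independent of $X$, put

$$K(\sigma)=\sigma^2I(X+\sigma Z)=\mathrm E\big[\mathrm E(Z|X+\sigma Z)^2\big]\in[0,1].$$

Then $\sigma^2(1-K(\sigma))$ is the MMSE of $X$ given $X+\sigma Z$. The lower and upper limits of $1-K(\sigma)$ as $\sigma\to0$ are the *lower and upper MMSE dimensions* $\underline D$ and $\overline D$. When they agree, their value is denoted by $D$. Wu and Verdú proved that $D=0$ for every discrete law, that $D=1$ for every absolutely continuous law, and that $D$ does not exist for the Cantor law [11, Thms. 10, 11, 16].

## III. Properties of the Coefficients for a Finite Sample

The following bounds are proved in Appendix A.

**Result 1.** *There is an absolute constant $C_0$ such that, for every texture distribution and all $m,n$,*

$$\Big|\sqrt{J_n^{\rm Clas}}-\sqrt{I(\log\tau+\sigma_nZ)}\Big|\le C_0.\tag{4}$$

*Moreover, for $N\ge3$,*

$$1-\frac2N\le2a_{1,n}\le1,\qquad1-\frac2N\le\frac{a_{0,n}}{\mathrm E(\tau^{-1})}\le1,\tag{5}$$

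*the second pair of inequalities holding whenever $\mathrm E(\tau^{-1})<\infty$.*

No moment or smoothness condition is needed for (4). The bound (5) removes the condition $\mathrm E(\tau^{-2})<\infty$ used in [6] to obtain the limit of $a_{0,n}$.

## IV. FIM Asymptotics for Stationary SIRP

We study the matrices and the scale information in (2) separately, and then combine them.

### A. Asymptotic properties of the matrices

Define $[\mathbf M]_{k,\ell}=\boldsymbol\mu_k'^T\mathbf S^{-1}(0)\boldsymbol\mu_\ell'$ and

$$b_k=\frac1m\int\mathrm{Tr}\,\mathbf H_k,\qquad[\mathbf V]_{k,\ell}=\int\mathrm{Tr}[(\mathbf H_k-b_k\mathbf I)(\mathbf H_\ell-b_\ell\mathbf I)].$$

The next two results are proved in Appendices B and C.

**Result 2.** *Under (A1)–(A3), these integrals are finite and $(\mathbf M_n,\mathbf V_n,\mathbf b_n)\to(\mathbf M,\mathbf V,\mathbf b)$. If (A4) also holds, all three errors are $O(1/n)$.*

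In comparison, [6, Result 6] assumes banded covariances and gives $O(n^{-1/2})$ for $\mathbf M_n$. Finiteness of Whittle's integral is not enough for Result 2, and the exponent in (A2b) cannot be lowered.

**Result 3.** *Let $\delta\in(0,\infty]$ and $1\le p<2+2/\delta$. There is a scalar zero-mean Gaussian model satisfying (A1), with $1/S\in L^\delta$, $\int h^pS<\infty$ and $h\in L^q$ for every $q<\infty$, for which $\limsup_n\mathrm{FIM}_n/n=\infty$.*

### B. Asymptotic properties of the scale information

Let $\beta$ and $\gamma$ be the masses of the discrete and singular continuous parts of the law of $\tau$. The following result is proved in Appendix D.

**Result 4.** *For every texture distribution:*

1. *$J_n^{\rm Clas}\to I(\log\tau)\in(0,\infty]$, and $J_n^{\rm Clas}/I(\log\tau+\sigma_nZ)\to1$.*
2. *$|\kappa_n^{\rm Clas}-K(\sigma_n)|\le2C_0\sigma_n$, and the set of limit points of $1-\kappa_n^{\rm Clas}$ is $[\underline D,\overline D]$.*
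3. *We have*
$$1-\beta-\gamma\le\underline D\le\overline D\le1-\beta.\tag{6}$$

*Conversely, all values of $\beta,\gamma\ge0$ with $\beta+\gamma\le1$, and of $\underline D,\overline D$ satisfying (6), are attained by a texture with $\mathrm E\tau=1$ and $\log\tau$ bounded.*

For parameterized textures, we consider laws of $X$ of the form

$$P_{\boldsymbol\alpha}=\sum_{j=1}^qp_j(\boldsymbol\alpha)\,\delta_{x_j(\boldsymbol\alpha)}+p_0(\boldsymbol\alpha)\,G_{\boldsymbol\alpha},\qquad q\ge0.\tag{7}$$

The weights are positive, the atoms are distinct, and both are $C^1$ in $\boldsymbol\alpha$. The last term may be absent. If it is present, $G_{\boldsymbol\alpha}$ is differentiable in quadratic mean and gives no mass to the $x_j$ at the true parameter. This covers the Student-$t$, $K$ and contaminated Gaussian families.

Put $\mathbf v(x_j)=\nabla x_j$ and $\mathbf s(x_j)=\nabla\log p_j$. At all other points, let $\mathbf v=\mathbf 0$, and let $\mathbf s$ be $\nabla\log p_0$ plus the score of $G_{\boldsymbol\alpha}$. The following result is proved in Appendix E.

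**Result 5.** *For the family (7), $\kappa_n^{\rm Pa}=\kappa_n^{\rm Clas}-\Delta+o(1)$, where*

$$\Delta=\mathrm E[\mathbf v(X)]^T\,\mathrm E[\mathbf v(X)\mathbf v(X)^T]^+\,\mathrm E[\mathbf v(X)]\in[0,\beta].$$

*If $I(X)<\infty$, and $\ell=-p'/p$ for the density $p$ of $X$, then*

$$J_n^{\rm Pa}\to\min_{\mathbf w}\mathrm E[\ell(X)-\mathbf w^T\mathbf s(X)]^2.\tag{8}$$

### C. Whittle's formula with a relative error

We can now state the main result. In it, $\mathrm{FIM}_n$ and $J_n$ refer to any one of the three cases of Section II-B, and $\mathrm{CRB}_n=\mathrm{FIM}_n^{-1}$.

**Result 6.** *Assume (A1)–(A3), and put*

$$\mathbf L=\mathrm E(\tau^{-1})\mathbf M+\tfrac12\mathbf V,\qquad\mathbf W_n=n\mathbf L+J_n\mathbf b\mathbf b^T .$$

1. *There is a sequence $\epsilon_n\to0$, depending neither on the texture distribution nor on the case considered, such that for $N\ge3$*
$$(1-\epsilon_n)\mathbf W_n\le\mathrm{FIM}_n\le(1+\epsilon_n)\mathbf W_n.\tag{9}$$
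*Under (A4), $\epsilon_n=O(1/n)$.*

2. *The rate $\mathrm{FIM}_n/n$ differs by $o(1)$ from the right-hand side of (1), with $c$ replaced by*
$$c_n^{\rm Clas}=-\frac{1-K(\sigma_n)}{2m},\qquad c_n^{\rm Pa}=c_n^{\rm Clas}-\frac\Delta{2m},\qquad c^{\rm SePa}=-\frac{\mathbf 1_{\mathrm{Var}\,\tau>0}}{2m},$$
*where the second formula refers to (7). If $\mathbf b\neq\mathbf 0$, the rate converges in the first two cases if and only if $\log\tau$ has an MMSE dimension $D$. Then (1) holds with $c=-D/(2m)$ and $c=-(D+\Delta)/(2m)$, respectively.*

3. *Suppose that $\mathbf L+\mathbf b\mathbf b^T$ is nonsingular and $J_n>0$. As soon as $\epsilon_n<1$,*
$$(1+\epsilon_n)^{-1}\mathbf W_n^{-1}\le\mathrm{CRB}_n\le(1-\epsilon_n)^{-1}\mathbf W_n^{-1}.$$
*If $\mathbf L$ is singular, its kernel is spanned by a vector $\mathbf u_0$ with $\mathbf b^T\mathbf u_0=1$, and*
$$\mathbf W_n^{-1}=\frac{\mathbf u_0\mathbf u_0^T}{J_n}+\frac{(\mathbf L+\mathbf b\mathbf b^T)^{-1}-\mathbf u_0\mathbf u_0^T}{n}.\tag{10}$$
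*In that case,*
$$\mathrm{CRB}_n^{\rm Clas}\to\frac{\mathbf u_0\mathbf u_0^T}{I(\log\tau)},\qquad\mathrm{CRB}_n^{\rm SePa}\to\mathrm{Var}(\tau)\,\mathbf u_0\mathbf u_0^T.\tag{11}$$

*Proof:* The errors in Result 2 vanish exactly in the directions where the limits degenerate. Indeed, if $\mathbf M\mathbf u=\mathbf 0$, then $\sum u_k\boldsymbol\mu_k'=\mathbf 0$, so $\mathbf M_n\mathbf u=\mathbf 0$. If $\mathbf V\mathbf u=\mathbf 0$, then $\sum u_k\mathbf S_k'=(\mathbf b^T\mathbf u)\mathbf S$ almost everywhere. Thus $\sum u_k\mathbf A_k=(\mathbf b^T\mathbf u)\mathbf I$, which gives $\mathbf V_n\mathbf u=\mathbf 0$ and $\mathbf b_n^T\mathbf u=\mathbf b^T\mathbf u$ for every $n$.

Since $\mathbf M$ and $\mathbf V$ are positive definite on the orthogonal complements of their kernels, Result 2 gives $\eta_n\to0$ with

$$\pm(\mathbf M_n-\mathbf M)\le\eta_n\mathbf M,\quad\pm(\mathbf V_n-\mathbf V)\le\eta_n\mathbf V,\quad(\mathbf b_n-\mathbf b)(\mathbf b_n-\mathbf b)^T\le\eta_n^2\mathbf V.$$

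The sequence $\eta_n$ does not involve the texture, and it is $O(1/n)$ under (A4).

Fix $\mathbf u$ and let $w=\mathbf u^T\mathbf W_n\mathbf u$. Then $J_n(\mathbf b^T\mathbf u)^2\le w$. Since $J_n\le mn/2$, also $J_n((\mathbf b_n-\mathbf b)^T\mathbf u)^2\le m\eta_n^2w$. Therefore

$$J_n\big|(\mathbf b_n^T\mathbf u)^2-(\mathbf b^T\mathbf u)^2\big|\le(2\sqrt m\,\eta_n+m\eta_n^2)\,w.$$

By (5), the first two terms of (2) contribute an error of at most $(\eta_n+2/N)w$. This proves (9), with $\epsilon_n=(1+2\sqrt m)\eta_n+m\eta_n^2+2/N$.

Next, $[\mathbf V]_{k,\ell}=\int\mathrm{Tr}(\mathbf H_k\mathbf H_\ell)-mb_kb_\ell$. So $\mathbf W_n/n$ is the right-hand side of (1) with $c=-(1-\kappa_n)/(2m)$, and it is bounded. Part 2 follows from (9), (3) and Results 4 and 5.

The inequalities in part 3 follow by inverting (9). The kernel of $\mathbf L$ meets $\mathbf b^\perp$ only at $\mathbf 0$, which gives $\mathbf u_0$. Since $(\mathbf L+\mathbf b\mathbf b^T)\mathbf u_0=\mathbf b$, the second numerator $\mathbf G$ in (10) satisfies $\mathbf G\mathbf b=\mathbf 0$ and $\mathbf L\mathbf G=\mathbf I-\mathbf b\mathbf u_0^T$. Multiplying by $\mathbf W_n$ verifies (10). Finally, (11) follows from Result 4 and (3). ∎

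We add some comments on Result 6.

1. *Recovery of the earlier formula.* If $\gamma=0$, then (6) gives $D=1-\beta$. This is [6, Result 8], now for arbitrarily many atoms, arbitrary densities and the spectra allowed by (A1)–(A3).

2. *Singular textures.* If $\gamma>0$, the value $-(1-\beta)/(2m)$ is incorrect in general. There are textures without atoms for which $c=0$, as for a Gaussian process. There are others for which the limit points of $c_n$ fill the whole interval $[-1/(2m),0]$.

3. *Unknown power.* The vector $\mathbf u_0$ is the direction in which only the power changes. Thus (10) and (11) settle the case left open in [6, Remark 6]. For a known texture, the CRB has a nonzero floor exactly when $I(\log\tau)<\infty$. Otherwise, Result 4 gives its decay, with the exact constant.

4. *Parameterized textures.* Consider a contaminated Gaussian process, for which $\tau$ takes two values and $\mathrm E\tau=1$. If its law is known, $c=0$. If the contamination rate and power ratio are unknown, then $(x_1,x_2)$ are free coordinates in (7). Hence $\Delta=1$ and $c=-1/(2m)$: these two nuisance parameters cost as much information rate as a completely unknown texture.

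5. *Long memory.* Let $\mathbf S=\boldsymbol\Lambda\mathbf G\boldsymbol\Lambda$, where $\boldsymbol\Lambda$ is diagonal with entries $\prod_j|f-f_j|^{-d_{ij}}$. Suppose that there are finitely many distinct known frequencies $f_j$, that the exponents $d_{ij}<1/2$ are unknown, and that $\mathbf G$, $\mathbf G^{-1}$ and $\mathbf G_k'$ are bounded. Then $h$ has only logarithmic singularities and (A2c) holds. No smoothness of $\mathbf G$ in $f$ is needed for this.

## V. Illustrations

Consider the scalar AR(1) process with covariance $Pa^{|k|}$ and $\boldsymbol\theta=(\mu,P,a)^T$. Here $\mathbf b=(0,1/P,-2a/(1-a^2))^T$ and $\mathbf V=\mathrm{diag}(0,0,2/(1-a^2))$. For every texture with $\mathrm E(\tau^{-1})<\infty$, (10) gives

$$\mathrm{CRB}_n(P)\sim P^2\Big(\frac1{J_n}+\frac{4a^2}{n(1-a^2)}\Big),\qquad\mathrm{CRB}_n(a)\sim\frac{1-a^2}n.$$

For zero-mean fractional noise, $S=P|2\sin\pi f|^{-2d}$ with any $d<1/2$, it gives $\mathrm{CRB}_n(P)\sim P^2/J_n$ and $\mathrm{CRB}_n(d)\sim6/(\pi^2n)$.

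For a Student-$t$ texture $\tau=(\nu-2)/\chi_\nu^2$ with $\nu>4$, we have $I(\log\tau)=\nu/2$ and $\mathrm{Var}\,\tau=2/(\nu-4)$. The classical and semiparametric floors of $\mathrm{CRB}_n(P)$ are therefore $2P^2/\nu$ and $2P^2/(\nu-4)$. This corrects [6, Sec. VI], where both are given as $2P^2/\nu$. For a $K$ process, $\tau$ is gamma distributed with shape $\nu$, and both floors equal $P^2/\nu$.

Intermediate rates also occur. For a Pareto texture of index $\nu$, $X$ is a shifted exponential variable. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Up to a shift, $X+\sigma Z$ has density $\nu e^{-\nu y+\nu^2\sigma^2/2}\Phi(y/\sigma-\nu\sigma)$, so

$$I(X+\sigma Z)=\frac\nu\sigma e^{-\nu^2\sigma^2/2}\int_{\mathbb R}e^{-\nu\sigma z}\frac{\phi^2(z)}{\Phi(z)}dz-\nu^2 .$$

Dominated convergence and Result 4 give $J_n^{\rm Clas}\sim\nu\sqrt{n/2}\int_{\mathbb R}\phi^2/\Phi$. Thus $\mathrm{CRB}_n^{\rm Clas}(P)$ decays as $n^{-1/2}$, although (1) assigns to this texture the same $c$ as to the Student-$t$ texture.

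## VI. Conclusion

We have obtained a Whittle formula for stationary SIRPs with a relative error that is uniform in the texture. It determines the CRB even when the FIM rate is singular or fails to converge. For a known texture, the correction coefficient is governed by the MMSE dimension of $\log\tau$, and the CRB floor by its Fisher information. The case of an unknown mean combined with a pole or zero of the spectrum at $f=0$ is not covered here.

## Appendix

### A. Proof of Result 1

The bounds on $a_{1,n}$ follow from $0\le\mathrm E\psi_n^2\le N/2$. Jensen's inequality gives $\mathrm E(Q\varphi^2)\le\mathrm E(Q\tau^{-2})=N\,\mathrm E(\tau^{-1})$. The Cauchy–Schwarz inequality gives

$$[\mathrm E(\tau^{-1})]^2=(\mathrm E\varphi)^2\le\mathrm E(Q\varphi^2)\,\mathrm E(Q^{-1})=Na_{0,n}\frac{\mathrm E(\tau^{-1})}{N-2}.$$

This proves (5). We now prove (4), writing $C$ for absolute constants.

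**Step 1 (the noise).** For $\sigma=\sigma_n$, the variable $W=\sigma^{-1}\log(\chi_N^2/N)$ has density $w_\sigma(z)\propto e^{-U(\sigma,z)}$, where

$$U(\sigma,z)=\frac{e^{\sigma z}-1-\sigma z}{\sigma^2}=z^2\int_0^1(1-t)e^{t\sigma z}dt .$$

The last expression defines $w_\sigma$ for all $\sigma\in[0,\sqrt2]$, and $w_0$ is the standard Gaussian density. On this range,

$$U\ge U(\sqrt2,-|z|)\ge\frac{|z|}{\sqrt2}-\frac12,\qquad\partial_zU=z+\sigma U,\qquad|\partial_\sigma U|\le|z|U.$$

Hence $\partial_zU$, $\partial_\sigma U$ and $\partial_\sigma\partial_zU$ are bounded by $C(1+U)^2$. The normalizing constant of $w_\sigma$ is thus a positive $C^1$ function on $[0,\sqrt2]$, and

$$|\partial_\sigma w_\sigma^{1/4}|+|\partial_\sigma\partial_zw_\sigma^{1/2}|\le C(1+U)^4e^{-U/4}\le Ce^{-|z|/12}.$$

Integrating in $\sigma$, we obtain

$$\|w_\sigma^{1/4}-w_0^{1/4}\|_{L^4}+\|(\sqrt{w_\sigma})'-(\sqrt{w_0})'\|_{L^2}\le C\sigma.\tag{12}$$

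**Step 2 (adding the texture).** We have $X/\sigma+W=\sigma^{-1}\log(Q/N)$ and $-(w_\sigma'/w_\sigma)(W)=\zeta$. Therefore

$$I(X/\sigma+W)=\mathrm E[\mathrm E(\zeta|Q)^2]=\sigma^2J_n^{\rm Clas},\qquad I(X/\sigma+Z)=K(\sigma).\tag{13}$$

Let $P$ be the law of $X/\sigma$. For fixed $y$, consider the elements $g(x)=\sqrt{w_0(y-x)}$ and $\tilde g(x)=\sqrt{w_\sigma(y-x)}$ of $L^2(P)$, with $y$-derivatives $g'$ and $\tilde g'$. The densities of $X/\sigma+Z$ and $X/\sigma+W$ are $p(y)=\|g\|^2$ and $\tilde p(y)=\|\tilde g\|^2$. Since $w_0'$ and $w_\sigma'$ are bounded, we may differentiate under the integral. This gives $p'/\sqrt p=2\langle g',g/\|g\|\rangle$, and likewise for $\tilde p$.

Using $\big\|g/\|g\|-\tilde g/\|\tilde g\|\big\|\le2\|g-\tilde g\|/\max(\|g\|,\|\tilde g\|)$, we get

$$\Big|\frac{p'}{\sqrt p}-\frac{\tilde p'}{\sqrt{\tilde p}}\Big|\le2\|g'-\tilde g'\|+C\,\frac{\|g'\|\,\|g-\tilde g\|}{\sqrt{p+\tilde p}}.\tag{14}$$

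By Fubini's theorem and (12), the first term has $L^2(dy)$ norm at most $C\sigma$.

For the second term, let $e_1$ and $e_2$ be the convolutions of $P$ with $z^4w_0(z)/16$ and $(w_\sigma^{1/4}-w_0^{1/4})^4$. The Cauchy–Schwarz inequality and $(w_\sigma^{1/4}+w_0^{1/4})^4\le8(w_\sigma+w_0)$ give

$$\|g'\|^2\le\sqrt{p\,e_1},\qquad\|g-\tilde g\|^2\le\sqrt{8(p+\tilde p)e_2}.$$

The square of the second term of (14) is therefore at most $C\sqrt{e_1e_2}$. Since $\int e_1=3/16$ and $\int e_2\le C\sigma^4$, its integral is at most $C\sigma^2$.

Thus the square roots of the two quantities in (13) differ by at most $C_0\sigma$. Dividing by $\sigma$ gives (4). ∎

### B. Proof of Result 2

Fix $\mathbf u$ with $\sum|u_k|\le1$. Put $\mathbf D=\sum u_k\mathbf S_k'$, $\mathbf H=\sum u_k\mathbf H_k$ and $\mathbf A=\sum u_k\mathbf A_k$.

**Step 1 (eigenvalue counts).** The block Szegő theorem [12] states that $\frac1n\mathrm{Tr}\,F(\mathbf T_n(\mathbf G))\to\int\mathrm{Tr}\,F(\mathbf G)$ for every integrable Hermitian $\mathbf G$ and every continuous compactly supported $F$. All the measures involved have mass $m$, so they converge weakly. Hence $\frac1nn_+(\mathbf T_n(\mathbf G))\to\int n_+(\mathbf G)$ if $\mathbf G$ is invertible almost everywhere.

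This applies to $\mathbf G=\mathbf D-t\mathbf S$ for all but countably many $t$. For these $t$, Sylvester's law of inertia gives

$$\tfrac1nn_+(\mathbf A-t\mathbf I)=\tfrac1nn_+(\mathbf T_n(\mathbf D-t\mathbf S))\to\int n_+(\mathbf H-t\mathbf I).\tag{15}$$

**Step 2 (a tail bound).** Let $t,s>0$ and $h_t=h\mathbf 1_{h>t}$. We have $\mathbf D\le(t+h_t)\mathbf S$ and $\mathbf S\ge2s(1-\mathbf 1_{\lambda<2s})\mathbf I$. Therefore

$$\mathbf D-2t\mathbf S\le(h_t\mathbf S-ts\mathbf I)+ts\,(2\cdot\mathbf 1_{\lambda<2s}-1)\mathbf I.$$

The function $n_+$ is monotone and subadditive, and $n_+(\mathbf B-x\mathbf I)\le\mathrm{Tr}\,\mathbf B/x$ for $\mathbf B\ge\mathbf 0$ and $x>0$. Applying $\mathbf T_n$ gives, for every $n$,

$$\tfrac1nn_+(\mathbf A-2t\mathbf I)\le B(t):=\frac1{ts}\int h_t\,\mathrm{Tr}\,\mathbf S+2m\,|\{\lambda<2s\}|.\tag{16}$$

Under (A2a), the left side is zero for $t\ge\sup h$. In the other cases we choose $s=s(t)$ and use Fubini's theorem.

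- Under (A2b) with $\delta<\infty$, take $s=t^{-2/\delta}$. Then $\int_0^\infty tB(t)dt\le C\int(h^{2+2/\delta}\,\mathrm{Tr}\,\mathbf S+\lambda^{-\delta})$.
- Under (A2b) with $\delta=\infty$, take $s=\frac12\operatorname{ess\,inf}\lambda$. Then $\int_0^\infty tB(t)dt\le C\int h^2\,\mathrm{Tr}\,\mathbf S$.
- Under (A2c), take $s=e^{-\delta t/2}$. Then $\int_0^\infty tB(t)dt\le C\int(he^{\delta h/2}\,\mathrm{Tr}\,\mathbf S+\log^2(2/\lambda))$.

All these integrals are finite. The left side of (16) is also at most $m$, and the same statements hold for $-\mathbf u$. Now

$$\mathrm{Tr}\,\mathbf A^j=\int_0^\infty jt^{j-1}\big[n_+(\mathbf A-t\mathbf I)+(-1)^jn_+(-\mathbf A-t\mathbf I)\big]dt,\qquad j=1,2.$$

By (15) and dominated convergence, $\int\mathrm{Tr}\,\mathbf H^2<\infty$ and $\frac1n\mathrm{Tr}\,\mathbf A^j\to\int\mathrm{Tr}\,\mathbf H^j$. Polarization gives $\mathbf b_n\to\mathbf b$ and $\mathbf V_n\to\mathbf V$.

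**Step 3 (the mean).** For a nonzero $\mathbf v\in\mathbb R^m$, put $\mathbf w=\mathbf S^{-1}(0)\mathbf v$ and

$$q_n=(\mathbb 1_n\otimes\mathbf v)^T\boldsymbol\Sigma_n^{-1}(\mathbb 1_n\otimes\mathbf v)=\max_{\deg\mathbf p<n}\frac{|\mathbf v^T\mathbf p(0)|^2}{\int\mathbf p^H\mathbf S\mathbf p}.\tag{17}$$

It suffices to show that $q_n/n\to\mathbf v^T\mathbf w$. The choice $\mathbf p=\mathbf w\sum_{k=0}^{n-1}e^{i2\pi kf}$ and Fejér's theorem give $\liminf q_n/n\ge\mathbf v^T\mathbf w$.

For the converse, let $\mathbf p_n$ be a maximizer with $\int\mathbf p_n^H\mathbf S\mathbf p_n=1$. Given $s\in(0,1)$, choose $a>0$ with $|\{\lambda<a\}|\le s/2$. By Markov's inequality, $\|\mathbf p_n\|^2\le2/(as)$ outside a set of measure $s$.

The Remez inequality [16] implies that a polynomial of degree at most $n$ in $e^{i2\pi f}$, bounded by $1$ outside a set of measure $s$, is bounded everywhere by $(\sec\frac{\pi s}2+\tan\frac{\pi s}2)^n$. Since $s$ is arbitrary, $\sup_f\|\mathbf p_n(f)\|\le e^{o(n)}$.

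Fix $\eta>0$, and choose $f_0\in(0,\frac12)$ such that $\mathbf S(0)\le(1+\eta)\mathbf S(f)$ for $|f|\le f_0$. Put $\tilde{\mathbf p}=\mathbf p_n\,((1+e^{i2\pi f})/2)^{L}$ with $L=\lfloor\eta n\rfloor$. Then

$$\int\tilde{\mathbf p}^H\mathbf S(0)\tilde{\mathbf p}\le1+\eta+e^{o(n)}\cos^{2L}(\pi f_0)=1+\eta+o(1).$$

Apply (17) to the constant spectrum $\mathbf S(0)$, with $n+L$ in place of $n$. This yields $q_n=|\mathbf v^T\tilde{\mathbf p}(0)|^2\le(n+L)\,\mathbf v^T\mathbf w\,(1+\eta+o(1))$. Letting $\eta\to0$ proves the claim.

**Step 4 (rates).** Under (A4), $\mathbf S$ and $\mathbf S_k'$ belong to the algebra defined by $\sum_j(1+|j|)\|\widehat{\mathbf G}(j)\|_2<\infty$. By the weighted form of Wiener's lemma, so does $\mathbf S^{-1}$.

For scalar monomials $e_j=e^{i2\pi jf}$, the matrix $\mathbf T_n(e_j)\mathbf T_n(e_k)-\mathbf T_n(e_{j+k})$ has norm at most $1$ and rank at most $|k|$. Summing over Fourier coefficients gives, in this algebra,

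$$\|\mathbf T_n(\mathbf G_1)\mathbf T_n(\mathbf G_2)-\mathbf T_n(\mathbf G_1\mathbf G_2)\|_*=O(1).\tag{18}$$

As $\|\boldsymbol\Sigma_n^{-1}\|_2$ is bounded, it follows that $\|\boldsymbol\Sigma_n^{-1}\mathbf T_n(\mathbf S_k')-\mathbf T_n(\mathbf S^{-1}\mathbf S_k')\|_*=O(1)$. Taking traces, and using (18) once more for products, gives the rates for $\mathbf b_n$ and $\mathbf V_n$.

Finally, $\mathbf e=\mathbb 1_n\otimes\mathbf v-\boldsymbol\Sigma_n(\mathbb 1_n\otimes\mathbf w)$ has bounded $\ell^1$ norm, because the lag $j$ is missing from at most $|j|$ block rows. Hence $q_n=n\mathbf v^T\mathbf w+\mathbf e^T(\mathbb 1_n\otimes\mathbf w)+\mathbf e^T\boldsymbol\Sigma_n^{-1}\mathbf e=n\mathbf v^T\mathbf w+O(1)$. ∎

### C. Proof of Result 3

Choose $a\ge0$ with $p<2+2a$ and $a<1/\delta$, taking $a=0$ if $\delta=\infty$. For $j\ge1$, let $n_j=4^j$, $w_j=n_j^{-1-a}$ and $E_j=\{f:1\le4n_j|f|\le1+e^{-n_j}\}$. These sets are disjoint. Define

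$$S=|f|^a+\sum_j\frac{w_j}{|E_j|}\mathbf 1_{E_j},\qquad h=\sum_jj\sqrt{n_j}\,\mathbf 1_{E_j},\qquad S_\theta=S\,(1+\tfrac12\sin2\theta h).$$

Then $1/S\in L^\delta$, and $h\in L^q$ for all $q<\infty$. Since $\int_{E_j}S\le2w_j$, the integrals $\int S$, $\int hS$ and $\int h^pS$ are finite. By dominated convergence, (A1) holds at $\theta=0$ with $S'=hS$.

Fix an integer $\rho$ with $2\rho>1+a$. For large $j$, put $n=n_j$, $L=\lfloor n/\rho\rfloor$ and $R(f)=(L^{-1}\sum_{k=0}^{L-1}e^{i2\pi kf})^\rho$. This polynomial has degree less than $n$. It satisfies $|R|\ge(2/\pi)^\rho$ on $E_j$, and $|R|\le\min(1,(2L|f|)^{-\rho})$ everywhere. Thus, with $C$ independent of $j$,

$$\int|R|^2S\le C\Big(n^{-1-a}+\sum_{i\ge j}w_i+\sum_{i<j}w_i(n_i/n)^{2\rho}\Big)\le Cw_j,$$

whereas $\int|R|^2hS\ge(2/\pi)^{2\rho}j\sqrt n\,w_j$. The largest eigenvalue of $\mathbf A_1$ is therefore at least $j\sqrt n/C$. Hence $\mathrm{FIM}_n/n=\mathrm{Tr}(\mathbf A_1^2)/(2n)\to\infty$ along $n=n_j$. ∎

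### D. Proof of Result 4

**Part 1.** By (13), $J_n^{\rm Clas}=I(X+\log(\chi_N^2/N))$. Both this sequence and $I(X+\sigma_nZ)$ are at most $I(X)$, and both tend to $I(X)$ by lower semicontinuity. If $I(X)<\infty$, their ratio therefore tends to $1$. If $I(X)=\infty$, the same conclusion follows from (4).

**Part 2.** Multiplying (4) by $\sigma_n\big(\sqrt{\kappa_n^{\rm Clas}}+\sqrt{K(\sigma_n)}\big)\le2\sigma_n$ gives the stated bound. Since $K(\sigma)/\sigma^2$ is nonincreasing,

$$K(\sigma_n)-\tfrac1n\le K(\sigma)\le K(\sigma_{n+1})+\tfrac1n\qquad\text{for }\sigma_{n+1}\le\sigma\le\sigma_n.$$

So the sequence $K(\sigma_n)$ has the same lower and upper limits as the function $K$. Its downward steps are at most $1/n$, so every intermediate value is a limit point.

For the remaining statements, write $K_P$ when $X$ has law $P$, and put $Y=X+\sigma Z$. We use the following lemma. The additivity in (ii) goes back to [11], and we include a short proof.

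**Lemma 1.**

*(i) If $Y_n\to X$ in probability and $\mathrm E g(X)^2<\infty$, then $\mathrm E(g(X)|Y_n)\to g(X)$ in $L^2$.*

*(ii) If $P=\sum p_iP_i$ is a finite mixture of mutually singular laws, then $K_P(\sigma)-\sum p_iK_{P_i}(\sigma)\to0$ as $\sigma\to0$.*

*(iii) If, along a sequence $\sigma\to0$, there are estimators $\hat X(Y)$ with $(\hat X-X)/\sigma\to0$ in probability, then $K(\sigma)\to1$ along that sequence.*

*Proof:* For (i), approximate $g$ in $L^2(P)$ by a bounded continuous $\tilde g$, and use $\tilde g(Y_n)$ as an estimator of $g(X)$.

For (ii), take a partition into Borel sets $B_i$ carrying the $P_i$. Put $g_i(Y)=\mathrm E(Z|Y,X\in B_i)$ and $G=\sum\mathbf 1_{X\in B_i}\,g_i(Y)$. Then $\sum p_iK_{P_i}-K_P$ is the squared $L^2$ distance from $G$ to the functions of $Y$. Since $\mathrm EG^4\le3$, clipping each $g_i$ to $[-L,L]$ changes $G$ by at most $\sqrt3/L$ in $L^2$. After clipping, (i) allows $\mathbf 1_{X\in B_i}$ to be replaced by $\Pr(X\in B_i|Y)$ with an error $o(1)$. Let $L\to\infty$.

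For (iii), estimate $Z$ by $(Y-\hat X)/\sigma$ clipped to $[-L,L]$. Let $\sigma\to0$ and then $L\to\infty$. ∎

**Part 3.** Apply Lemma 1(ii) to the Lebesgue decomposition of the law of $X$, whose singular continuous part is $\gamma P_{\rm sc}$. The results of [11] recalled in Section II-C give

$$K=\beta+\gamma K_{P_{\rm sc}}+o(1),\tag{19}$$

which implies (6).

**The converse.** We construct three compactly supported singular continuous laws.

For the first two, let $X=\sum_{k\ge1}\xi_k2^{-k}$ have independent binary digits, and put $R_k=\sum_{i\ge1}\xi_{k+i}2^{-i}$. Adding the first $k$ digits cannot increase $I$, so $K(t2^{-k})\le K_{R_k}(t)$ for $t>0$. Suppose that $R_k$ converges in law to the uniform law along some sequence. The density $p$ of $R_k+tZ$ and its derivative then converge pointwise. Moreover, $p'^2/p\le\sup_{x\in[0,1]}(\phi_t'^2/\phi_t)(\cdot-x)$, where $\phi_t$ is the density of $tZ$, and this bound is integrable. Along that sequence, therefore,

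$$\limsup K(t2^{-k})\le K_{\rm unif}(t),\qquad\text{where }K_{\rm unif}(t)\to0\text{ as }t\to0.\tag{20}$$

*A law $P_0$ with $K\to0$.* Take $\Pr(\xi_k=1)=\frac12+\frac1{4\sqrt k}$. This law has no atoms. It is singular by Kakutani's theorem [17], because the squared biases are not summable. Here (20) holds along all $k$. Since $K(\sigma)\le4K(t2^{-k})$ for $t2^{-k}\le\sigma\le t2^{1-k}$, we get $K\to0$.

*A law $P_*$ with $\liminf K=0$ and $\limsup K=1$.* Let $\xi_k$ be fair when $\lfloor\sqrt k\rfloor$ is even, and zero otherwise. This law has no atoms, and its support is Lebesgue null. Applying (20) along $k=4j^2-1$ gives $\liminf K=0$. For odd $j$, $X$ lies within $2^{-j^2-2j}$ of the lattice $2^{-j^2}\mathbb Z$. With $\sigma=2^{-j^2-j}$, rounding $Y$ to this lattice satisfies Lemma 1(iii). Thus $\limsup K=1$.

*A law $P_1$ with $K\to1$.* Label the infinite binary tree so that the root is $1$ and the children of $j$ are $2j$ and $2j+1$. Let $\eta_j$ indicate whether a uniformly random path from the root visits $j$, so that $\Pr(\eta_j=1)\le2/j$. Put $X=\sum_j\eta_jl_j$ with $l_j=4^{-j^2}$.

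Since $\sum_{i>j}l_i\le2l_{j+1}\le l_j/2$, distinct paths give distinct values, and the law has no atoms. Its support is covered by $2^j$ intervals of length $2l_{j+1}$, so the law is singular.

Given a small $\sigma$, choose $j$ with $\sqrt{l_jl_{j+1}}<\sigma\le\sqrt{l_{j-1}l_j}$. The possible values of $X_j=\sum_{i<j}\eta_il_i$ are at least $l_{j-1}/2$ apart, and $l_{j-1}/\sigma\to\infty$. With probability at least $1-2/j$, we have $\eta_j=0$, and then $|X-X_j|\le2l_{j+1}=o(\sigma)$. Rounding $Y$ to the nearest possible value of $X_j$ thus satisfies Lemma 1(iii), and $K\to1$.

Finally, translate these three laws so that their supports are disjoint. Mix $P_1$, $P_*$ and $P_0$ with the respective weights

$$1-\beta-\overline D,\qquad\overline D-\underline D,\qquad\underline D-(1-\beta-\gamma).$$

These weights are nonnegative and sum to $\gamma$. Add an atom of mass $\beta$ and a uniform law of mass $1-\beta-\gamma$. By (19) and Lemma 1(ii),

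$$1-K=\overline D-(\overline D-\underline D)K_{P_*}+o(1),$$

which has the required lower and upper limits. A translation of $X$ leaves $K$ unchanged and ensures $\mathrm E\tau=1$. ∎

### E. Proof of Result 5

Suppose first that we observe, together with $Q$, the component of (7) that was drawn, and also $X$ if that component is $G_{\boldsymbol\alpha}$. This experiment is differentiable in quadratic mean, with score $\mathbf s(X)+\sigma_n^{-1}\mathbf v(X)\zeta$. Passing to a statistic preserves differentiability in quadratic mean and replaces the score by its conditional expectation [18]. The nuisance score is therefore

$$\mathrm E\big[\mathbf s(X)+\sigma_n^{-1}\mathbf v(X)\zeta\,\big|\,Q\big].$$

All errors below are in $L^2$. Since $\log(Q/N)\to X$ in probability, Lemma 1(i) gives $\mathrm E(\mathbf s(X)|Q)=\mathbf s(X)+o(1)$.

For the atom $x_j$, put $\zeta_j=(Qe^{-x_j}-N)/\sqrt{2N}$, which is a function of $Q$. It equals $\zeta$ on $\{X=x_j\}$, and $|\zeta_j|\to\infty$ in probability on the complement. As $\mathrm E\zeta^4\le15$,

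$$\limsup_n\mathrm E\big(\zeta\mathbf 1_{X=x_j}-\zeta_j\mathbf 1_{|\zeta_j|\le L}\big)^2\le15/L^2 .$$

Letting $L\to\infty$ gives $\mathrm E(\mathbf v(X)\zeta|Q)=\mathbf v(X)\zeta+o(1)$.

After a linear change of $\boldsymbol\alpha$, we may assume that $\mathbf v=(\mathbf v_1,\mathbf 0,\mathbf 0)$ and $\mathbf s=(\mathbf s_1,\mathbf s_2,\mathbf 0)$, with $\mathrm E\mathbf v_1\mathbf v_1^T$ and $\mathrm E\mathbf s_2\mathbf s_2^T$ nonsingular. The third block of scores is identically zero. After the first block is multiplied by $\sigma_n$, the other two are $\mathbf v_1(X)\zeta+o(1)$ and $\mathbf s_2(X)+o(1)$.

The variable $\zeta$ is centered, has unit variance and is independent of $X$. Hence the Gram matrix of these scores tends to the nonsingular matrix $\mathrm{Blkdiag}(\mathrm E\mathbf v_1\mathbf v_1^T,\mathrm E\mathbf s_2\mathbf s_2^T)$. As they are functions of $Q$, their inner products with $\mathrm E(\zeta|Q)$ equal those with $\zeta$, and these tend to $(\mathrm E\mathbf v_1,\mathbf 0)$.

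The squared norm of the projection of $\mathrm E(\zeta|Q)$ on their span is $\kappa_n^{\rm Clas}-\kappa_n^{\rm Pa}$, and it therefore tends to $\Delta$. Moreover, $\Delta$ is the squared norm of the projection of $\mathbf 1_{X\in\{x_1,\dots,x_q\}}$ on the components of $\mathbf v(X)$, so $\Delta\le\beta$.

If $I(X)<\infty$, there are no atoms and $\mathbf v=\mathbf 0$. The location score $\psi_n$ of $X+\log(\chi_N^2/N)$ then equals $\mathrm E(\ell(X)|Q)$, which tends to $\ell(X)$ by Lemma 1(i). The same convergence of Gram matrices and inner products gives (8). ∎
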